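\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\title{Missing observations can cost $\delta^{-3}$:\\
covariance matrix estimation in nuclear norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each entry of a data set is observed with probability $\delta$, the known
minimax rates for an approximately low-rank covariance matrix in Frobenius and
spectral norm are those of a complete sample of size $\delta^2n$. We prove that
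this rule extends to no Schatten norm of index $q<2$. For eigenvalues bounded by
$j^{-\alpha}$ with $\alpha>3/2$, for $n\ge\delta^{-2\alpha-1}$ and in dimension
at least $6n$, the minimax rate is $(\delta^{1+2/q}n)^{-1/2}$. The price of
missing observations in nuclear norm is then $\delta^{-3}$. More generally, we
determine the nuclear norm minimax risk up to constants for any prescribed bound
on the tail sums of the spectrum, provided that this bound does not fall too fast
over its first $O(\log^2n)$ terms. The lower bounds hold for Gaussian data. The
upper bounds need only a fourth moment condition and no incoherence. We also
show that, for fixed $\delta<1$ and $\alpha>1$, Lounici's nuclear norm penalized
estimator misses the optimal nuclear norm rate in high dimension by a power of
$n$, however it is tuned.
\end{abstract}

\section{Introduction}

Consider independent copies $X_1,\dots,X_n$ of a centered random vector
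$X\in\R^p$ with covariance matrix $\Sigma$. Let $D_1,\dots,D_n$ be diagonal
matrices, independent of the $X_i$, whose diagonal entries are independent
Bernoulli variables with known parameter $\delta\in(0,1]$. The data are
\begin{equation}\label{model}
(D_i,Y_i),\qquad Y_i=D_iX_i,\qquad 1\le i\le n .
\end{equation}
In particular, the positions of the missing entries are known. We want to know
how much larger $n$ has to be than in the complete case $\delta=1$ in order to
estimate $\Sigma$ with a given accuracy.

Lounici \cite{L14} studied this question for approximately low-rank matrices.
With $\Sigma_n^{(\delta)}=n^{-1}\sum_iY_iY_i^\top$, he formed the unbiased
estimator $\tilde\Sigma_n=\delta^{-2}\Sigma_n^{(\delta)}
+(\delta^{-1}-\delta^{-2})\diag(\Sigma_n^{(\delta)})$ and the matrix Lasso
\begin{equation}\label{lasso}
\hat\Sigma^\lambda=\mathop{\mathrm{argmin}}_{S\succeq0}\
\|\tilde\Sigma_n-S\|_2^2+\lambda\|S\|_1 ,
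\end{equation}
where $\|\cdot\|_q$ is the Schatten $q$-norm. He proved oracle inequalities for
$q=2$ and $q=\infty$, together with lower bounds matching them up to a logarithm.
Two conclusions emerge from that work. Missing observations multiply the
required sample size by $\delta^{-2}$, and nearly optimal rates are reached
without imputation.

Later results have reinforced both conclusions. Klochkov and Zhivotovskiy
\cite{KZ20} made the spectral norm bound dimension-free, and Lounici and Pacreau
\cite{LP23} relaxed the conditions of the lower bound. Abdalla \cite{A24}
removed the last logarithm under a fourth moment condition, which gives the
complete-data rate of \cite{KL17} with $n$ replaced by $\delta^2n$. Other
missingness mechanisms are treated in \cite{PWL21,PO21}, and sparse or bandable
matrices in \cite{CZ16}. For principal components with missing entries, see
\cite{CLCPC21,YCF24,ZWS22}, which work with spiked models and incoherent
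eigenvectors.

The Frobenius and spectral norms say little about the small eigenvalues of
$\Sigma$. A natural way to improve on \cite{L14} is to pass to the stronger norms
with $q<2$, and in particular to the nuclear norm used as a penalty in
\eqref{lasso}. Up to a factor $2$, the loss $\|\hat\Sigma-\Sigma\|_1$ is the
largest error made on the variance explained by a subspace, over all subspaces.
We determine how far such an improvement can go, and we find that both
conclusions above fail.

Let $\mu_1\ge\dots\ge\mu_p\ge0$. Consider the covariance matrices for which, for
every $k$, the variance left unexplained by $k$ principal components is at most
$\sum_{j>k}\mu_j$. Under a fourth moment condition on $X$ and a mild
non-degeneracy condition on $\mu$ (Assumptions \ref{A1} and \ref{A2}), we show
that the minimax risk in nuclear norm is of order
\begin{equation}\label{Psi}
\Psi(\mu)=\min_{0\le J\le p}\Big\{\sum_{j>J}\mu_j+F_J(\mu)\Big\},\qquad
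F_J(\mu)=\frac1{\delta\sqrt n}\sum_{j=1}^p\mu_j\sqrt{\frac j\delta\wedge J}.
\end{equation}
The factor $1/\delta$ in front of the sum is the one found in \cite{L14}. The
factor $1/\delta$ under the square root is new. For example, when
$\mu_j=j^{-\alpha}$ with $\alpha>1$, $\alpha\neq 3/2$, $n\ge\delta^{-2\alpha-1}$
and $p\ge6n$, the risk is that of a complete sample of size
$\delta^{\min(2\alpha,3)}n$.

The extra loss has a simple cause. Out of $m$ given coordinates, one observation
reveals about $\delta m$. On so few coordinates, a generic component of $\Sigma$
whose rank is a large multiple of $\delta m$ acts like noise of full rank. Hence
$k$ large eigenvalues can screen on the order of $k/\delta$ small ones. The
hypotheses used in \cite{L14} have all their nonzero eigenvalues of the same
order, so this effect does not appear there.

To show that nothing worse can happen, we construct an estimator which removes
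the contribution of $k$ principal components to the noise on all but
$O(k/\delta)$ coordinates, for every $k$ in a geometric grid. It combines several
known ideas. Each step is an augmented inverse probability weighting
\cite{RRZ94}. Iterating with independent parts of the mask comes from the golfing
scheme \cite{G11}. Raising the rank in stages and setting aside a few coordinates
are used for matrix completion in \cite{HW14,JN15} and \cite{KLLST23}, and
imputation alternates with PCA in \cite{ZWS22}. We avoid incoherence assumptions
by means of the reweighting lemma of Cohen et al.\ \cite{CLMMPS15}. To our
knowledge, neither the rate \eqref{Psi} nor a price larger than $\delta^{-2}$ in
a Schatten norm has been obtained before for these classes.

Section \ref{tools} collects notation and tools. The upper bounds are stated in
Section \ref{oracle}. Section \ref{lower} contains the lower bounds, the
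resulting minimax rates and the suboptimality of \eqref{lasso}. The proofs are
given in Section \ref{proofs}.

\section{Tools and definitions}\label{tools}

We set $N=\delta^2n$. The Euclidean norm is $|\cdot|$, and
$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values of $A$. For a set
$G$ of coordinates, $x_G$ and $A_G$ are the corresponding subvector and principal
submatrix. If $A$ is symmetric, $A_+$ is its positive part, and $[A]_J$ is
obtained by keeping its $J$ eigenvalues of largest modulus. By Mirsky's theorem
\cite{M60}, $[A]_J$ is a best approximation of $A$ of rank at most $J$ in every
unitarily invariant norm. Estimators may be randomized.

Let $\mathcal S_p$ be the cone of $p\times p$ positive-semidefinite matrices. For
$A\in\mathcal S_p$, put $T_k(A)=\sum_{j>k}\sigma_j(A)$. This is the minimum of
$\tr(QA)$ over orthogonal projections $Q$ of corank at most $k$. Consequently
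\begin{equation}\label{subadd}
T_{k+k'}(A+A')\le T_k(A)+T_{k'}(A'),
\end{equation}
while $T_k(A_G)\le T_k(A)$ by interlacing. We write $\sigma_j=\sigma_j(\Sigma)$
and
\[
\bar T_k=\frac1k\sum_{i=0}^{k-1}T_i(\Sigma)=\sum_j\sigma_j\Big(1\wedge\frac jk\Big).
\]
Note that $T_k(\Sigma)\le\bar T_k$, $\tr(\Sigma)\le k\bar T_k$ and
$\bar T_k\le8\bar T_{8k}$.

A \emph{mask of rate $\beta$} is a diagonal matrix with independent
Bernoulli$(\beta)$ diagonal entries. If $2\beta'\le\beta$, a mask $D$ of rate
$\beta$ can be \emph{split} into two independent masks $D',D''$ of rate $\beta'$
with $D'D=D'$ and $D''D=D''$. Indeed, the law of two independent
Bernoulli$(\beta')$ variables gives mass at least $1-\beta$ to $(0,0)$. It is
therefore a mixture, with weights $1-\beta$ and $\beta$, of the point mass at
$(0,0)$ and of some law $\pi$. It suffices to draw $(D'_{jj},D''_{jj})$ from
$\pi$ whenever $D_{jj}=1$.

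\begin{defi}
A \emph{$\beta$-completion} is a bounded random $p\times p$ matrix $M$, generated
from a mask $D$ of rate $\beta$ and auxiliary randomness, independently of $X$,
such that $M=MD$ and $\E M=I$. Its \emph{noise covariance} is
$\Gamma=\E(M-I)\Sigma(M-I)^\top$, and its \emph{noise on $G$} is
$v(M,G)=\sum_{j\in G}\Gamma_{jj}$.
\end{defi}

The vector $MX$ can be computed from $(D,DX)$, and its covariance matrix is
$\Sigma+\Gamma$. The simplest example is $M=D/\beta$, for which $\Gamma$ is
diagonal and $\tr(\Sigma+\Gamma)=\tr(\Sigma)/\beta$.

Suppose that $2\beta\le\delta$ and that $n'$ observations are given. We split
each $D_i$ into two masks of rate $\beta$, generate from them independent copies
$M_i,M_i'$ of $M$, and set $\xi_i=M_iX_i$, $\xi_i'=M_i'X_i$. The
\emph{cross-product matrix} of $M$ is
\[
\bar\Sigma=\frac1{2n'}\sum_{i=1}^{n'}
\big(\xi_i\xi_i'^\top+\xi_i'\xi_i^\top\big).
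\]

We also need a bound for Gaussian matrices; see Proposition 10.4 in
\cite{HMT11}.

\begin{proposition}\label{wishart}
Let $Z$ be an $s\times j$ standard Gaussian matrix with $s\ge2$ and $j-s\ge4$.
Then, for all $t\ge1$,
\[
\PP\Big(\sigma_s(Z)^{-1}\ge\frac{e\sqrt j}{j-s+1}\,t\Big)\le t^{-(j-s)} .
\]
In particular, $\E\sigma_s(Z)^{-4}\le Cj^{-2}$ when $j\ge4s$, where $C$ is an
absolute constant.
\end{proposition}

Finally, we recall Fano's inequality \cite{T09}. Let $\omega$ be uniform on a
finite set $\mathcal H$, and suppose that the law $\PP_\omega$ of the data
satisfies $\mathrm{KL}(\PP_\omega,\PP_0)\le u$ for all $\omega$ and some law
$\PP_0$. Then any guess of $\omega$ is wrong with probability at least
$1-(u+\log2)/\log|\mathcal H|$.

\section{Oracle inequalities}\label{oracle}

\begin{assumption}\label{A1}
For a known constant $\kappa\ge3$, we have
$\E\langle X,u\rangle^4\le\kappa\langle\Sigma u,u\rangle^2$ for all $u\in\R^p$.
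\end{assumption}

This holds for Gaussian vectors, and it is weaker than the sub-gaussian
assumption of \cite{L14}. The main step is to learn a completion whose noise,
outside a small set of coordinates, involves $\bar T_k$ in place of
$\tr(\Sigma)$.

\begin{proposition}\label{completion}
Let Assumption \ref{A1} hold. There are constants $C_0,C_1\ge3$, depending only
on $\kappa$, with the following property. Let $k\in\{1,8,8^2,\dots\}$ and
$0<\beta\le\delta/2$. From $n'\ge C_0k/\beta^2$ observations (none if $k=1$), one
can construct a $\beta$-completion $M$ with diagonal noise covariance and a set
$G$ of coordinates such that
\[
|G^c|\le\frac{256k}\beta,\qquad \E\,v(M,G)\le C_1\frac{\bar T_k}\beta .
\]
The expectation is over the construction. For $k=1$, the set $G^c$ is empty.
\end{proposition}

We can now define the estimator. Fix an integer $1\le J\le\lceil N\rceil$, and
let $k^*$ be the largest power of $8$ not exceeding
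$\max\{1,\delta J/(24C_0)\}$.
\begin{enumerate}
\item From the first $\lfloor n/2\rfloor$ observations, construct the pairs
$(M^{(k)},G_k)$ of Proposition \ref{completion} for $\beta=\delta/2$ and
$k=1,8,\dots,k^*$.
\item Let $E_k$ be the set of coordinates $j$ for which $k$ is the largest level
such that $j\in G_k$. Generate all the $M^{(k)}$ from one mask of rate
$\delta/2$. Let $M$ be the $\delta/2$-completion whose rows indexed by $E_k$ are
those of $M^{(k)}$.
\item Compute the cross-product matrix $\bar\Sigma$ of $M$ from the remaining
observations, and set $\hat\Sigma_J=[\bar\Sigma]_J$.
\end{enumerate}
Step 1 has enough observations. Indeed, if $k^*>1$, then $N>7$, so that $J\le2N$
and $4C_0k^*/\delta^2\le n/3\le\lfloor n/2\rfloor$.

\begin{theorem}\label{upper}
Let Assumption \ref{A1} hold and let $1\le q<2$. For all $n,p\ge1$,
$\delta\in(0,1]$, $\Sigma\in\mathcal S_p$ and $1\le J\le\lceil\delta^2n\rceil$,
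\[
\E\|\hat\Sigma_J-\Sigma\|_q\le5\Big(\sum_{j>J}\sigma_j^q\Big)^{1/q}
+\frac C{\delta\sqrt n}\sum_j\sigma_j\Big(\frac j\delta\wedge J\Big)^{1/q-1/2},
\]
where $C$ depends only on $\kappa$ and $q$.
\end{theorem}

\begin{enumerate}
\item The bound involves neither the dimension nor the eigenvectors of $\Sigma$.
The construction takes $O(\log^2n)$ rounds, each requiring one eigendecomposition
and one smooth convex minimization. Replacing $\hat\Sigma_J$ by its positive part
at most doubles the error.
\item Put $J_0=\lceil N\rceil$. For any nonnegative sequence $\mu$, we have
$\sum_{j>J_0}\mu_j\le F_{J_0}(\mu)$, and $F_J(\mu)$ increases with $J$. Hence
restricting the minimum in \eqref{Psi} to $J\le J_0$ changes it by a factor of at
most $2$.
\item If $N\ge1$, the choice $J=J_0$ gives, for every $\Sigma$,
\begin{equation}\label{cube}
\E\|\hat\Sigma_{J_0}-\Sigma\|_1\le
C\sum_j\sigma_j\Big(1\wedge\sqrt{\frac j{\delta^3n}}\Big).
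\end{equation}
\end{enumerate}

The best $J$ depends on the spectrum. Following \cite{ADZ14,Lam16}, one can avoid
choosing it by re-estimating the eigenvalues on fresh data. Suppose that $2n$
observations are available. Let $\hat u_1,\dots,\hat u_p$ be an orthonormal
eigenbasis of the matrix $\bar\Sigma$ obtained from the first $n$ with $J=J_0$.
Let $\bar\Sigma'$ be the cross-product matrix of the $\delta/2$-completion
$2D/\delta$, computed from the other $n$. Define
$\check\Sigma=\sum_j\langle\bar\Sigma'\hat u_j,\hat u_j\rangle\hat u_j\hat u_j^\top$.

\begin{corollary}\label{adapt}
Let Assumption \ref{A1} hold and let $\delta^2n\ge1$. Then
$\E\|\check\Sigma-\Sigma\|_1\le C\log(e/\delta)\,\Psi(\sigma_1,\dots,\sigma_p)$,
where $C$ depends only on $\kappa$.
\end{corollary}

\section{Lower bounds}\label{lower}

Given $\mu_1\ge\dots\ge\mu_p\ge0$ with $\mu_1>0$, set $t_k=\sum_{j>k}\mu_j$ and
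\[
\mathcal C(\mu)=\{\Sigma\in\mathcal S_p:\ T_k(\Sigma)\le t_k
\text{ for all }k\ge0\}.
\]
Throughout, $\ell=\lceil\log(2n)\rceil$.

\begin{assumption}\label{A2}
For some $\rho\in(0,1]$, we have $t_k\ge\rho\,e^{-\sqrt k}\,t_0$ for
$1\le k\le\ell^2$.
\end{assumption}

This holds with $\rho=1/2$ whenever the effective rank $t_0/\mu_1$ is at least
$2\ell^2$. It also holds for $\mu_j=j^{-\alpha}$ with $\alpha>1$ and
$p\ge2\ell^2$, with $\rho$ depending only on $\alpha$. Our main result is the
following.

\begin{theorem}\label{main}
Let $n\ge1$ and $\delta\in(0,1]$, let $\mu$ satisfy Assumption \ref{A2}, and let
$X\sim\mathcal N(0,\Sigma)$. There is $c>0$, depending only on $\rho$, such that
for all $1\le J\le p$ and $1\le q\le\infty$,
\begin{equation}\label{lowq}
\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal C(\mu)}\E\|\hat\Sigma-\Sigma\|_q\ge
c\,J^{1/q-1}\min\{F_J(\mu),t_{J-1}\},
\end{equation}
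where the infimum is over all estimators based on \eqref{model}. Moreover,
\begin{equation}\label{minimax}
\frac c2\,\Psi(\mu)\le\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal C(\mu)}
\E\|\hat\Sigma-\Sigma\|_1\le C\,\Psi(\mu)
\end{equation}
for an absolute constant $C$. These bounds remain true, with $C$ depending on
$\kappa$, if the supremum is taken over all distributions satisfying Assumption
\ref{A1} with covariance matrix in $\mathcal C(\mu)$.
\end{theorem}

For $\alpha>1$, let
$\mathcal W_\alpha=\{\Sigma\in\mathcal S_p:\sigma_j(\Sigma)\le j^{-\alpha}
\text{ for all }j\}$. Denote by $R_q$ the minimax risk over $\mathcal W_\alpha$
for the loss $\|\hat\Sigma-\Sigma\|_q$, either in the Gaussian model or under
Assumption \ref{A1}.

\begin{corollary}\label{power}
Let $\alpha>1$, $p\ge6n$ and $n\ge\delta^{-2}$. The following hold with constants
depending only on $\alpha$, $q$ and $\kappa$.
\begin{enumerate}
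\item[(i)] If $2\le q\le\infty$, then $R_q\asymp(\delta^2n)^{-1/2}$.
\item[(ii)] If $1\le q<2$ and $n\ge\delta^{-2\alpha-1}$, then
\[
R_q\asymp\begin{cases}
(\delta^{2\alpha}n)^{-(\alpha-1/q)}&\text{if }\alpha<1/q+1/2,\\
(\delta^{1+2/q}n)^{-1/2}&\text{if }\alpha>1/q+1/2,
\end{cases}
\]
and $R_1\asymp(\delta^3n)^{-1/2}\log(e\delta^4n)$ if $\alpha=3/2$.
\item[(iii)] If $n\le\delta^{-2\alpha-1}$, then
$R_1\asymp(\delta^2n)^{-(\alpha-1)/(2\alpha-1)}$.
\end{enumerate}
\end{corollary}

\begin{enumerate}
\item On $\mathcal W_\alpha$, the rule ``replace $n$ by $\delta^2n$'' is thus
valid for all $q\ge2$. For $\alpha>3/2$ it fails for every $q<2$.
\item The exponent $3$ is the worst possible in nuclear norm for the classes of
Theorem \ref{main}. Indeed, $\Psi(\mu)\asymp\sum_j\mu_j(1\wedge\sqrt{j/n})$ when
$\delta=1$, so \eqref{cube} is the complete-data rate at sample size $\delta^3n$.
\item Assumption \ref{A2} cannot simply be dropped. For $\mu=(1,0,\dots,0)$ and
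Gaussian data, one fully observed vector reveals the range of $\Sigma$.
Estimating the trace by $\tr(\tilde\Sigma_n)$ then gives a risk of at most
$\sqrt{3/(\delta n)}+(1-\delta^p)^n$, whereas
$\Psi(\mu)=1\wedge(\delta^2n)^{-1/2}$.
\end{enumerate}

Our last result shows that the estimator \eqref{lasso} cannot improve on the slow
exponent of (iii), even when $n$ is large, few entries are missing and $\lambda$
is chosen by an oracle.

\begin{theorem}\label{lassolow}
Fix $\alpha>1$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$, depending only on
$\alpha$ and $\delta$, such that for $n\ge n_0$ and $p\ge2n$ there exists
$\Sigma\in\mathcal W_\alpha$ for which, with $X\sim\mathcal N(0,\Sigma)$,
\[
\E\inf_{\lambda\ge0}\|\hat\Sigma^\lambda-\Sigma\|_1\ge
c\,n^{-(\alpha-1)/(2\alpha-1)} .
\]
\end{theorem}

For every $\alpha>1$, the exponent $(\alpha-1)/(2\alpha-1)$ is smaller than the
optimal exponent $\min(\alpha-1,1/2)$. For $\alpha=2$, the two rates are
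$n^{-1/3}$ and $n^{-1/2}$.

\section{Proofs}\label{proofs}

The constants $c,C$ may change from line to line. They depend only on the
parameters allowed in the statement being proved.

\subsection{Proof of Proposition \ref{completion}}

We use three lemmas. In the first two, Assumption \ref{A1} holds, $M$ is a fixed
$\beta$-completion with $2\beta\le\delta$ and noise covariance $\Gamma$, and
$\bar\Sigma$ is its cross-product matrix based on $n'$ observations.

\begin{lemma}\label{second}
For all $u,u'\in\R^p$,
\[
\E\langle(\bar\Sigma-\Sigma)u,u'\rangle^2\le\frac\kappa{n'}
\langle(\Sigma+\Gamma)u,u\rangle\langle(\Sigma+\Gamma)u',u'\rangle .
\]
Consequently, for every orthogonal projection $Q$,
$\E\|Q(\bar\Sigma-\Sigma)Q\|_2\le\sqrt{\kappa/n'}\,\tr(Q(\Sigma+\Gamma))$.
\end{lemma}

\begin{proof}
Since $M_1,M_1',X_1$ are independent, $\E\xi_1\xi_1'^\top=\Sigma$. By the
Cauchy--Schwarz inequality and Assumption \ref{A1},
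\[
\E\big[\langle\xi_1,u\rangle^2\langle\xi_1',u'\rangle^2\mid M_1,M_1'\big]\le
\kappa\langle M_1\Sigma M_1^\top u,u\rangle
\langle M_1'\Sigma M_1'^\top u',u'\rangle .
\]
The two factors are independent and $\E M_1\Sigma M_1^\top=\Sigma+\Gamma$. The
resulting bound is symmetric in $u,u'$, so it also applies to the symmetrized
product. This proves the first claim. For the second, let $u,u'$ run over an
orthonormal basis of the range of $Q$ and sum.
\end{proof}

\begin{lemma}\label{pca}
Let $G$ be a set of coordinates, $v=v(M,G)$ and $1\le k\le n'$. Let $P$ be the
projection of $\R^G$ onto $k$ eigenvectors of $\bar\Sigma_G$ with largest
eigenvalues ($P=I$ if $|G|\le k$). Then $L=\tr((I-P)\Sigma_G)$ satisfies
\[
\E L\le C_2\big(\bar T_k+\sqrt{k/n'}\,v\big),
\]
where $C_2$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Assume that $|G|>k$, and put $\eta=\sqrt{k/n'}\le1$. We write matrices in an
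eigenbasis $(u_a)$ of $\Sigma_G$, ordered by decreasing eigenvalues. Let $P^*$
project onto $u_1,\dots,u_k$. Set $\Delta=\bar\Sigma_G-\Sigma_G$ and
\[
d_a=\langle(\Sigma+\Gamma)_Gu_a,u_a\rangle,\quad x_a=|(I-P)u_a|,\quad
f_a^2=\sum_{b\ge a}\Delta_{ab}^2,\quad f_*^2=\sum_{a,b>k}\Delta_{ab}^2 .
\]
We have $\tr(\bar\Sigma_G(P-P^*))\ge0$ and $\|P-P^*\|_2^2\le2k$. For $a\le k$,
the $a$-th row of $P-P^*$ has norm $x_a$. Therefore
\[
L-T_k(\Sigma_G)\le\tr(\Delta(P-P^*))\le2\sum_{a\le k}f_ax_a+\sqrt{2k}\,f_* .
\]
Indices with $d_a=0$ have $f_a=0$ almost surely and may be omitted. For the
others, $2f_ax_a\le\eta d_ax_a^2/2+2f_a^2/(\eta d_a)$. Moreover
$\sum_ad_ax_a^2\le L+v$, since $x_a\le1$. By Lemma \ref{second},
\[
\E f_a^2\le\frac\kappa{n'}d_a\big(T_{a-1}(\Sigma)+v\big),\qquad
\E f_*\le\sqrt{\frac\kappa{n'}}\big(T_k(\Sigma)+v\big).
\]
Combining these bounds, we get
\[
\tfrac12\E L\le T_k(\Sigma)+\tfrac12\eta v+2\kappa\eta(\bar T_k+v)
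+\sqrt{2\kappa}\,\eta\big(T_k(\Sigma)+v\big).\qedhere
\]
\end{proof}

The third lemma is a regularized form of Lemma 1 in \cite{CLMMPS15}. We include a
variational proof of the version we need.

\begin{lemma}\label{reweight}
Let $P$ be an orthogonal projection of rank at most $k$ on $\R^{G'}$, and let
$h>0$. There are $G\subset G'$ with $|G'\setminus G|\le k/h$ and a $G\times G'$
matrix $A$, whose columns have squared norm at most $h$, such that
\[
|x_G-Ax|\le|(I-P)x|+\frac{|x|}{2\sqrt k},\qquad x\in\R^{G'} .
\]
\end{lemma}

\begin{proof}
Write $P=UU^\top$, where $U$ has orthonormal columns. For
$y\in(-\infty,0]^{G'}$, put $W=\diag(e^{y_j/2})$ and
\[
f(y)=\log\det(k^{-1}I+U^\top W^2U)-h\sum_jy_j,\qquad
H=WU(k^{-1}I+U^\top W^2U)^{-1}U^\top W .
\]
The function $f$ is convex by the Cauchy--Binet formula. It is coercive because
its first term is bounded below. Let $y$ be its minimizer of least norm. Since
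$\partial_jf=H_{jj}-h$, we have $H_{jj}\le h$ for all $j$, with equality when
$y_j<0$. Also $0\preceq H\preceq I$ and $\tr(H)\le k$. Hence $G=\{j:y_j=0\}$
omits at most $k/h$ indices.

Let $A$ consist of the rows of $HW$ indexed by $G$. Its $j$-th column has squared
norm at most $(H^2)_{jj}\le h$. We have $x_G-Ax=((I-H)Wx)_G$ and
$\|(I-H)W\|_\infty\le1$. Finally,
$(I-H)WU=k^{-1}WU(k^{-1}I+U^\top W^2U)^{-1}$ has spectral norm at most
$1/(2\sqrt k)$. Decomposing $x=(I-P)x+UU^\top x$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{completion}]
We argue by induction on $k$. For $k=1$, take $M=D/\beta$ and
$G=\{1,\dots,p\}$.

Let $k\ge8$. Since $n'/2\ge C_0(k/8)/(\beta/2)^2$, the first $\lceil n'/2\rceil$
observations yield a pair $(M',G')$ for the parameters $(k/8,\beta/2)$. With
$v'=v(M',G')$, we have
\[
|G'^c|\le64k/\beta,\qquad \E v'\le2C_1\bar T_{k/8}/\beta\le16C_1\bar T_k/\beta .
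\]
At least $n'/3\ge k$ observations remain. We use them to construct the projection
$P$ of Lemma \ref{pca} for $(M',G')$. We then apply Lemma \ref{reweight} with
$h=\beta/128$. This gives a set $G$ with $|G^c|\le192k/\beta$ and a matrix $A$,
which we extend by zeros to a $p\times p$ matrix.

Split a mask of rate $\beta$ into independent masks $D',D''$ of rate $\beta/2$.
Generate $M'$ from $D'$, and define
\[
M=AM'+\frac2\beta D''(I-AM').
\]
Then $M-I=(2D''/\beta-I)(I-AM')$. Hence $M$ is a $\beta$-completion with diagonal
noise covariance. Conditionally on the construction,
\[
v(M,G)\le\frac2\beta\E|(X-AM'X)_G|^2
=\frac2\beta\Big(\E|(X-AX)_G|^2+\E|A(M'-I)X|^2\Big),
\]
because $\E M'=I$. By Lemma \ref{reweight}, the first term in parentheses is at
most $2L+\tr(\Sigma)/(2k)\le2L+\bar T_k/2$. The second is at most $hv'$, since
the noise covariance of $M'$ is diagonal. Lemma \ref{pca} now gives
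\[
\E\,v(M,G)\le(4C_2+1)\frac{\bar T_k}\beta
+\Big(4C_2\sqrt{3/C_0}+\frac1{64}\Big)\E v' .
\]
Choose $C_0$ so that the coefficient of $\E v'$ is at most $1/32$. The induction
then closes with $C_1=8C_2+3$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Put $\gamma=1/q-1/2\in(0,1/2]$ and $\Delta=\bar\Sigma-\Sigma$. The norm
$\|A\|_{q,J}=(\sum_{j\le J}\sigma_j(A)^q)^{1/q}$ is unitarily invariant. Since
$[\bar\Sigma]_J-[\Sigma]_J$ has rank at most $2J$, Mirsky's theorem gives
\[
\|[\bar\Sigma]_J-[\Sigma]_J\|_q\le2\|[\bar\Sigma]_J-[\Sigma]_J\|_{q,J}
\le4\|\bar\Sigma-[\Sigma]_J\|_{q,J} .
\]
Therefore
\begin{equation}\label{trunc}
\|[\bar\Sigma]_J-\Sigma\|_q\le5\|\Sigma-[\Sigma]_J\|_q+4\|\Delta\|_{q,J} .
\end{equation}

We condition on Step 1 and write $\E'$ for the conditional expectation. Let
$\Gamma$ be the noise covariance of $M$. Relabel the coordinates so that
$E_1,E_8,\dots,E_{k^*}$ appear in this order. For $i\ge0$, let $Q_i$ project onto
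the orthogonal complement of the first $i$ coordinate vectors and the first $i$
eigenvectors of $\Sigma$. The matrix $\Delta-Q_i\Delta Q_i$ has rank at most
$4i$. By Lemma \ref{second},
\[
\E'\Big(\sum_{j>4i}\sigma_j(\Delta)^2\Big)^{1/2}\le\E'\|Q_i\Delta Q_i\|_2
\le\sqrt{\frac{2\kappa}n}\sum_{j>i}(\sigma_j+\Gamma_{jj}).
\]
Cover $\{1,\dots,J\}$ by $\{1,\dots,4\}$ and the blocks $(4i,8i]$ with
$i=1,2,4,\dots$ and $4i<J$. On a block of length $m$, the $l_q$-norm is at most
$m^\gamma$ times the Euclidean norm. Summing a geometric series, we obtain
\[
\E'\|\Delta\|_{q,J}\le\frac C{\sqrt n}\sum_j(\sigma_j+\Gamma_{jj})(j\wedge J)^\gamma .
\]

For $k<k^*$, we have $E_1\cup\dots\cup E_k\subset G_{8k}^c$, so every $j\in E_k$
satisfies $j\le Ck/\delta$. For the last level, $J\le Ck^*/\delta$. In both
cases, $j\wedge J\le C((k/\delta)\wedge J)$ on $E_k$. Also
$\sum_{j\in E_k}\Gamma_{jj}\le v(M^{(k)},G_k)$. Proposition \ref{completion} thus
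yields
\begin{equation}\label{weights}
\E\|\Delta\|_{q,J}\le\frac C{\delta\sqrt n}\sum_j\sigma_j
\big((j\wedge J)^\gamma+w_j\big),\qquad
w_j=\sum_{k=1,8,\dots,k^*}\Big(\frac k\delta\wedge J\Big)^\gamma
\Big(1\wedge\frac jk\Big).
\end{equation}
Since $0<\gamma<1$, summing separately over $k\le j$ and $k>j$ gives
$w_j\le C(j/\delta)^\gamma$. Since either $k^*=1$ or $k^*\le\delta J$, we also
have $w_j\le CJ^\gamma$. Together with \eqref{trunc}, this proves the theorem.
\qed

\subsection{Proof of Corollary \ref{adapt}}

Write $\sigma=(\sigma_1,\dots,\sigma_p)$. Let $\Pi$ be the map keeping the
diagonal of a matrix in the basis $(\hat u_j)$. It contracts the nuclear norm and
fixes every $[\bar\Sigma]_J$. Hence, for all $J\ge0$,
\[
\|\check\Sigma-\Sigma\|_1\le2\|[\bar\Sigma]_J-\Sigma\|_1
+\|\Pi(\bar\Sigma'-\Sigma)\|_1 .
\]
By Lemma \ref{second}, the last term has expectation at most
$2\sqrt\kappa F_1(\sigma)$, and $F_1(\sigma)\le\Psi(\sigma)$ because $N\ge1$.

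For $J=0$, the first term is $2\tr(\Sigma)$. Let $1\le J\le J_0$. The bounds
\eqref{trunc} and \eqref{weights} remain valid with $q=1$ and with the value of
$k^*$ associated with $J_0$. As before, $w_j\le C\sqrt{j/\delta}$ and
$w_j\le C\sqrt{J_0}\le C\sqrt N$. The latter bound shows that the indices $j>J$
contribute at most $CT_J(\Sigma)$ to \eqref{weights}. For $j\le J$, we split the
sum defining $w_j$ at $k=\delta J$ and $k=J$, and get
$w_j\le C\sqrt J\log(e/\delta)$. Thus
\[
\E\|[\bar\Sigma]_J-\Sigma\|_1\le CT_J(\Sigma)+C\log(e/\delta)F_J(\sigma).
\]
We conclude by the second remark after Theorem \ref{upper}. \qed

\subsection{Proof of Theorem \ref{main}}

We first construct a packing, then a single block in which $k$ large eigenvalues
screen $m$ small ones. The theorem follows by combining blocks of all dyadic
sizes.

\begin{lemma}\label{packing}
There are absolute constants $c,C>0$ with the following property. For every
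$m\ge2$, there is a set $\mathcal H$ of symmetric $m\times m$ matrices, with zero
diagonal and entries in $[-1,1]$, such that $|\mathcal H|\ge3$,
$\log|\mathcal H|\ge cm^2$, and
\[
\|\Omega\|_\infty\le C\sqrt m,\qquad\|\Omega-\Omega'\|_1\ge cm^{3/2}
\qquad\text{for all distinct }\Omega,\Omega'\in\mathcal H .
\]
\end{lemma}

\begin{proof}
For $m\le5$, take $\{0,\Omega,-\Omega\}$, where all off-diagonal entries of
$\Omega$ equal $1$. Let $m\ge6$ and $d=m(m-1)/2$. A symmetric matrix with zero
diagonal and independent uniform signs above it has expected spectral norm at
most $C\sqrt m$ (see \cite{V18}, Section 4.4). So at least $2^{d-1}$ such
matrices have norm at most $2C\sqrt m$. By Hoeffding's inequality, a Hamming ball
of radius $d/4$ contains at most $2^de^{-d/8}$ sign patterns. We can therefore
select at least $e^{d/8}/2\ge\max(3,e^{d/16})$ of these matrices at mutual
Hamming distance at least $d/4$. For any two of them,
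$\|\Omega-\Omega'\|_1\ge\|\Omega-\Omega'\|_2^2/\|\Omega-\Omega'\|_\infty
\ge2d/(4C\sqrt m)$.
\end{proof}

A screen of rank exactly $k$ would not be enough in the next lemma, because the
rare observations with more than $k$ visible coordinates would see through it. We
add $\ell$ further directions, with geometrically decreasing weights, to control
these observations.

\begin{lemma}\label{screen}
There are absolute constants $c,C>0$ with the following property. Let $m\ge2$ and
$k\ge e^{16}\delta m$ be integers, and let $a>0$ and $0<b\le a\sqrt{m/N}$. There
exist $B\in\mathcal S_m$ with
\[
\mathrm{rank}(B)\le k+\ell,\qquad T_i(B)\le Ca\,e^{-(i-k)_+}\quad(i\ge0),
\]
and a finite set of matrices in $\mathcal S_m$ of trace $b$, such that the
following holds. If $V$ is uniform on this set and the data \eqref{model} are
generated from $\mathcal N(0,B+V)$, then every estimator satisfies
$\E\|\hat\Sigma-B-V\|_1\ge cb$.
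\end{lemma}

\begin{proof}
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\R^m$, and set
\[
B=\frac a{km}\sum_{j=1}^{k+\ell}e^{-2(j-k)_+}g_jg_j^\top,\qquad
\zeta=\frac a{km}\sum_{j=1}^{k+\ell}e^{-(j-k)_+}|g_j|^2 .
\]
Removing the first $i$ terms of $B$ shows that $T_i(B)\le e^{-(i-k)_+}\zeta$.
Moreover $\E\zeta\le2a$. For $\Omega$ in the set $\mathcal H$ of Lemma
\ref{packing}, put
\[
V_\Omega=\frac bm\Big(I+\frac\theta{\sqrt m}\Omega\Big),\qquad
\Sigma^\Omega=B+V_\Omega,\qquad\Sigma^0=B+\frac bmI .
\]
Here $\theta>0$ is an absolute constant, small enough that
$\theta\|\Omega\|_\infty\le\sqrt m/2$. Then $V_\Omega\in\mathcal S_m$ has trace
$b$.

Let $S$ be the set of visible coordinates of one observation and $s=|S|$. Let
$\nu_S$ be the smallest eigenvalue of $\Sigma^0_S$. The eigenvalues $x_j$ of
$(\Sigma^0_S)^{-1/2}(\Sigma^\Omega_S-\Sigma^0_S)(\Sigma^0_S)^{-1/2}$ lie in
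$[-1/2,1/2]$. Hence
\[
\mathrm{KL}\big(\mathcal N(0,\Sigma^\Omega_S),\mathcal N(0,\Sigma^0_S)\big)
=\frac12\sum_j\big(x_j-\log(1+x_j)\big)\le\sum_jx_j^2
\le\frac{\theta^2b^2}{m^3}\,\frac{s(s-1)}{\nu_S^2}.
\]
The divergence vanishes when $s\le1$, since $\Omega$ has zero diagonal. The law
of the masks does not depend on $\Omega$. Thus, for fixed $B$, the laws of the
whole sample satisfy
\[
\mathrm{KL}(\PP_\Omega,\PP_0)\le u(B):=
\frac{n\theta^2}{m^3}\,\E_S\big[s(s-1)\,b^2\nu_S^{-2}\big].
\]

We now average over $B$, for a fixed $S$ with $s\ge2$. Suppose first that
$4s\le k+\ell$, and put $j=\max(k,4s)$. Keeping the first $j$ terms of $B$ gives
$B_S\succeq\frac a{km}e^{-2(j-k)}ZZ^\top$, where $Z$ is an $s\times j$ standard
Gaussian matrix. By Proposition \ref{wishart},
\[
b^2\,\E_B\nu_S^{-2}\le Cm^2\frac{b^2}{a^2}e^{4(4s-k)_+} .
\]
If $4s>k+\ell$, we use $\nu_S\ge b/m$ and $1\le e^{-\ell}e^{4s-k}$ to get
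$b^2\nu_S^{-2}\le m^2n^{-1}e^{4(4s-k)_+}$. Both $b^2/a^2$ and $1/n$ are at most
$m/N$. Therefore
\[
\E_Bu(B)\le\frac{C\theta^2}{\delta^2}\E\big[s(s-1)e^{4(4s-k)_+}\big]
=C\theta^2m(m-1)\,\E e^{4(4s'+8-k)_+},
\]
where $s\sim\mathrm{Bin}(m,\delta)$ and $s'\sim\mathrm{Bin}(m-2,\delta)$. The
last expectation is at most $1+\exp(32-4k+e^{16}\delta m)\le1+e^{32}$.

By Markov's inequality, we can fix $B$ such that $\zeta\le6a$ and
$u(B)\le C\theta^2m^2$. If $\theta$ is small enough, then
$u(B)\le\frac1{10}\log|\mathcal H|$. By Fano's inequality, any guess of $\Omega$
is wrong with probability at least $9/10-\log2/\log3>1/4$. The matrices
$\Sigma^\Omega$ are at mutual nuclear distance at least $c\theta b$. Applying
this to the guess nearest to $\hat\Sigma$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $F_J=F_J(\mu)$ and $k_0=\lceil3e^{16}\rceil$.

\emph{Reductions.} If $\ell^2<8k_0$, then $n$ is bounded by an absolute constant.
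The matrices $t_0e_1e_1^\top$ and $(1-\frac1{2\sqrt n})t_0e_1e_1^\top$ belong to
$\mathcal C(\mu)$, and the divergence between the corresponding samples is at
most $1/8$. The two-point method \cite{T09} gives a risk of at least $ct_0$ in
every Schatten norm, which implies \eqref{lowq}. We may therefore assume that
$\ell^2\ge8k_0$, so that $t_0\le Ct_{8k_0}$ by Assumption \ref{A2}. Since
$F_1\le F_2$ and $t_0\le Ct_1$, we may also assume that $J\ge2$.

\emph{The blocks.} Let $m_0=J\wedge\lceil2/\delta\rceil$, and let $r^*\ge0$ be
the largest integer such that $(2^{r^*+1}-1)m_0\le J$. For $0\le r\le r^*$, put
$m_r=2^rm_0$ and $k_r=2^rk_0$. Then
\[
m_r\ge2,\qquad k_r\ge e^{16}\delta m_r,\qquad\sum_rm_r\le J<4m_{r^*} .
\]
Define $I_r=(8k_r,16k_r]$ for $r<r^*$ and $I_{r^*}=(8k_{r^*},\infty)$. Set
\[
a_r=\sum_{j\in I_r}\mu_j,\qquad \Phi=\sum_ra_r\sqrt{m_r/N}.
\]
We have $(j/\delta)\wedge J\le8k_0m_r$ for $j\in I_r$. For $r=r^*$ this follows
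from $J<4m_{r^*}$, and for $r<r^*$ from $m_0=\lceil2/\delta\rceil$. For
$j\le8k_0$, we have $(j/\delta)\wedge J\le4k_0m_0$, and these indices have total
mass at most $t_0\le Ct_{8k_0}=C\sum_ra_r$. It follows that
\begin{equation}\label{FPhi}
F_J\le C\Phi .
\end{equation}

We may assume that $t_{J-1}>0$. Put $b_r=(1\wedge t_{J-1}/\Phi)\,a_r\sqrt{m_r/N}$,
so that $\sum_rb_r=\Phi\wedge t_{J-1}$. Apply Lemma \ref{screen} to
$(m_r,k_r,a_r,b_r)$ to obtain $B_r$ and $V_r$, with $B_r=V_r=0$ if $a_r=0$. Draw
the $V_r$ independently, and set
\[
B=\bigoplus_rB_r,\qquad\Sigma=\bigoplus_r(B_r+V_r),
\]
both completed by zeros to $p\times p$ matrices.

\emph{Membership in the class.} We claim that $T_i(B)\le Ct_i$ for all $i\ge0$.
Let $\mathcal A=\{r:8k_r\le i\}$ and $d=\lfloor\sqrt i\rfloor$. For
$r\notin\mathcal A$, the sets $I_r$ are disjoint subsets of $(i,\infty)$. These
blocks therefore have total trace at most $Ct_i$. If $\mathcal A$ is not empty,
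then $\sum_{r\in\mathcal A}k_r\le i/4$ and
$|\mathcal A|\le\log_2(i/4)\le\frac34\sqrt i$. Thus
$\sum_{r\in\mathcal A}(k_r+d)\le i$, and \eqref{subadd} gives
\[
T_i(B)\le\sum_{r\in\mathcal A}T_{k_r+d}(B_r)+Ct_i .
\]
If $d\ge\ell$, the sum vanishes. Otherwise $i<\ell^2$, and the sum is at most
$Ce^{-d}t_0\le Ct_i$ by Assumption \ref{A2}. This proves the claim.

For $i<J$, we deduce that $T_i(\Sigma)\le T_i(B)+t_{J-1}\le Ct_i$. For $i\ge J$,
we have $T_i(\Sigma)=0$. Hence $\Sigma/C_3\in\mathcal C(\mu)$ for every value of
$(V_r)$, where $C_3$ depends only on $\rho$.

\emph{The risk.} Let $\hat\Sigma$ be any estimator. Let $\Delta$ be the
restriction of $\hat\Sigma-\Sigma$ to the first $J$ coordinates, and let
$\Delta_r$ be its diagonal blocks. Then
\[
\|\hat\Sigma-\Sigma\|_q\ge J^{1/q-1}\|\Delta\|_1\ge J^{1/q-1}\sum_r\|\Delta_r\|_1 .
\]
The data outside block $r$ are independent of $V_r$ and of the data in block $r$,
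so they act as auxiliary randomness. By Lemma \ref{screen},
$\E\|\Delta_r\|_1\ge cb_r$. Summing over $r$, using \eqref{FPhi} and rescaling by
$C_3$, we obtain \eqref{lowq}.

\emph{Proof of \eqref{minimax}.} Let $J$ be the smallest integer such that
$F_J\ge t_J$. Then $1\le J\le p$, and we have both $\Psi(\mu)\le t_J+F_J\le2F_J$
and $\Psi(\mu)\le t_{J-1}+F_{J-1}\le2t_{J-1}$. The lower bound follows from
\eqref{lowq}.

For the upper bound, note that the weights $\sqrt{(j/\delta)\wedge J}$ are
nondecreasing in $j$. Summation by parts gives
$F_J(\sigma_1,\dots,\sigma_p)\le F_J(\mu)$ for every $\Sigma\in\mathcal C(\mu)$.
We apply Theorem \ref{upper} with the best $J\le J_0$, using the zero estimator
if $J=0$, and conclude by the second remark after that theorem.
\end{proof}

\subsection{Proof of Corollary \ref{power}}

Take $\mu_j=j^{-\alpha}$. Then $t_k\asymp(k+1)^{1-\alpha}$ for $k\le p/2$. Since
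$\ell^2\le3n\le p/2$, Assumption \ref{A2} holds. The inequality
$\sigma_j\le2T_{\lfloor j/2\rfloor}(\Sigma)/j$ shows that
$\mathcal W_\alpha\subset\mathcal C(\mu)\subset C\,\mathcal W_\alpha$, so
\eqref{lowq} applies to $R_q$.

In (i), the lower bound is \eqref{lowq} with $J=1$. The upper bound follows from
Lemma \ref{second} with $Q=I$ and the completion $2D/\delta$.

For $1\le q<2$ and $\gamma=1/q-1/2$, we have
\begin{equation}\label{sums}
\sum_jj^{-\alpha}\Big(\frac j\delta\wedge J\Big)^\gamma\asymp
\begin{cases}
J^\gamma&\text{if }1\le J\le2/\delta,\\
\delta^{-\gamma}\sum_{j\le\delta J}j^{\gamma-\alpha}&\text{if }1/\delta\le J\le n .
\end{cases}
\end{equation}
In (iii), take $J=\lceil N^{1/(2\alpha-1)}\rceil\le2/\delta$. Then
$F_J\asymp t_J\asymp t_{J-1}\asymp J^{1-\alpha}$, and Theorems \ref{upper} and
\ref{main} give the result.

In (ii), take $J=\lceil\delta^{2\alpha}n\rceil\ge1/\delta$. For this choice,
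\[
J^{1/q-\alpha}\asymp N^{-1/2}\delta^{-\gamma}(\delta J)^{1+\gamma-\alpha}.
\]
The three upper bounds now follow from Theorem \ref{upper} and \eqref{sums}. The
same relation with $q=1$ gives $F_J\ge cJ^{1-\alpha}$. So \eqref{lowq} yields
$R_q\ge cJ^{1/q-\alpha}$, which is the first lower bound.

For the second, take $J=\lceil1/\delta\rceil$ in \eqref{lowq}. Then
$F_J\asymp(\delta^3n)^{-1/2}\le\delta^{\alpha-1}\asymp t_{J-1}$, whence
$R_q\ge c\,\delta^{1-1/q}(\delta^3n)^{-1/2}$. Finally, for $\alpha=3/2$, put
$x=\delta^4n\ge1$ and take $J=\lceil\sqrt x/\delta\rceil$. Then
$F_J\asymp(\delta^3n)^{-1/2}\log(ex)$ and
$t_{J-1}\asymp(\delta^3n)^{-1/2}x^{1/4}$, which gives the last lower bound. \qed

\subsection{Proof of Theorem \ref{lassolow}}

Let $m=\lceil n^{1/(2\alpha-1)}\rceil\le n$ and $\epsilon=(m+1)^{-\alpha}$. Then
$m\epsilon\asymp\sqrt{m/n}\asymp n^{-(\alpha-1)/(2\alpha-1)}$. Put
$u=m^{-1/2}(1,\dots,1)^\top\in\R^m$ and
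$\Sigma=uu^\top\oplus\epsilon I_m\oplus0\in\mathcal W_\alpha$. The nuclear norm
equals the trace on $\mathcal S_p$, so
$\hat\Sigma^\lambda=(\tilde\Sigma_n-\tau I)_+$ with $\tau=\lambda/2$. We prove
two bounds, one useful for small $\tau$ and the other for large $\tau$.

Let $Q=(I_m-uu^\top)\oplus0$ and $Z=Q\tilde\Sigma_nQ$. Let $P$ project onto the
eigenvectors of $Z$ with positive eigenvalues. Since $P\Sigma=0$ and
$\hat\Sigma^\lambda\succeq\tilde\Sigma_n-\tau I$,
\begin{equation}\label{small}
\|\hat\Sigma^\lambda-\Sigma\|_1\ge\tr(P\hat\Sigma^\lambda)
\ge\big(\tr(Z_+)-m\tau\big)_+ .
\end{equation}
Next, let $A$ be obtained from $\Sigma$ by replacing its first diagonal block
with that of $\tilde\Sigma_n$. The second diagonal block of $(A-\tau I)_+$ is
$(\epsilon-\tau)_+I_m$. The positive part is $1$-Lipschitz in Frobenius norm.
Taking the trace over the second block therefore gives
\begin{equation}\label{large}
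\|\hat\Sigma^\lambda-\Sigma\|_1\ge m(\epsilon\wedge\tau)
-\sqrt m\,\|\tilde\Sigma_n-A\|_2 .
\end{equation}
Adding \eqref{small} and \eqref{large}, we get
\begin{equation}\label{both}
2\inf_{\lambda\ge0}\|\hat\Sigma^\lambda-\Sigma\|_1\ge
\tr(Z_+)\wedge m\epsilon-\sqrt m\,\|\tilde\Sigma_n-A\|_2 .
\end{equation}
The $(a,b)$ entry of $\tilde\Sigma_n$ has variance at most
$3\Sigma_{aa}\Sigma_{bb}/N$. Hence $\E\|\tilde\Sigma_n-A\|_2^2\le Cm\epsilon/n$,
and the last term in \eqref{both} has expectation $o(\sqrt{m/n})$. It remains to
show that $\tr(Z_+)\ge c\sqrt{m/n}$ with probability at least $c$.

We have $Z=n^{-1}\sum_iZ_i$, where the $Z_i$ are i.i.d.\ and centered. On the
first block,
\[
Z_1=\frac{g^2}m\,Q\big(zz^\top-(1-\delta)\diag(zz^\top)\big)Q .
\]
Here $g$ is standard Gaussian, and $\delta z$ is an independent vector of $m$
independent Bernoulli$(\delta)$ variables. Thus $\|Z_1\|_1\le2g^2/\delta^2$ and
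$\|Z_1\|_\infty\ge g^2(|Qz|^2-\delta^{-2})/m$. Since
$\E|Qz|^2=(m-1)(1-\delta)/\delta$, it follows that $\E\|Z_1\|_2^2\asymp1$ for
large $m$. Consequently,
\[
\E\|Z\|_2^2\asymp1/n,\qquad\E|\tr(Z)|\le C/\sqrt n .
\]
The matrix $\E Z_1^2$ is invariant under permutations of the first $m$
coordinates and annihilates $u$. It therefore equals
$(m-1)^{-1}\E\|Z_1\|_2^2\,Q$. Using $\tr(Z_1Z_2Z_1Z_2)\le\tr(Z_1^2Z_2^2)$ and
$m\le n$, we obtain
\[
\E\|Z\|_4^4\le n^{-3}\E\|Z_1\|_4^4+3n^{-2}\|\E Z_1^2\|_2^2\le\frac C{n^2m}.
\]
H\"older's inequality gives
$\E\|Z\|_1\ge(\E\|Z\|_2^2)^{3/2}(\E\|Z\|_4^4)^{-1/2}\ge c\sqrt{m/n}$. As
$2\tr(Z_+)=\|Z\|_1+\tr(Z)$, we get $\E\tr(Z_+)\ge c\sqrt{m/n}$ for large $n$. On
the other hand, $\E(\tr Z_+)^2\le m\E\|Z\|_2^2\le Cm/n$. The Paley--Zygmund
inequality completes the proof. \qed

\end{document}
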